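# Regression level set estimation in the fixed design case — optimal rates under an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Level sets of a regression function are estimated from a fixed design with iid errors of unknown distribution. For a Vapnik–Chervonenkis class and margin exponent $r$, Wang (2006) obtained the rate $n^{-2r/(4+3r)+\varepsilon}$, uniformly in the level, under six moments. The benchmark exponent from related problems is $r/(2+r)$. We construct one estimator which attains $(\log n/n)^{r/(2+r)}$ under two moments. When all level sets lie in the class and $r\ge1$, it is strictly faster for every error distribution with infinite Fisher information. Its rate is then $(\log n/n)^{r/(\alpha+r)}+n^{-r/2}$, where $\alpha\in(0,2]$ is an unknown index of the errors. The first term is optimal even for a known error distribution, and the second is unavoidable for an unknown one. For $r=1$, a single jump anywhere in the error density gives $(\log n/n)^{1/2}$ in place of $n^{-2/7+\varepsilon}$.

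*Key words:* Excess mass; Level set; Adaptive estimation; Fisher information; Minimax rate.
*MSC:* 62G08, 62G20

## 1 Introduction

In fixed design regression one observes
$$Y_i=m(x_i)+\xi_i,\qquad 1\le i\le n,\tag{1.1}$$
where the points $x_i\in\Omega\subset R^d$ are non-random and the errors $\xi_i$ are iid with unknown distribution $G$. By the level set of $m$ at $\lambda$ we mean a set $C(\lambda)$ with $\{m>\lambda\}\subset C(\lambda)\subset\{m\ge\lambda\}$. For continuous $m$ this includes the closure of $\{m>\lambda\}$. Accuracy is measured by $d_F(C,C')=F(C\,\Delta\,C')$, where the probability measure $F$ describes the design.

The excess mass approach of Hartigan [12] and Müller and Sawitzki [18] was carried over to random designs in [20] and to fixed designs by Wang [22]. The main theorem of [22], Theorem 3.4, concerns levels $\lambda\in\Lambda$ at which $C(\lambda)$ lies in a VC-class and $F\{|m-\lambda|<t\}=O(t^r)$. Under six moments it gives the uniform rate $n^{-2r/(4+3r)+\varepsilon}$. In the regular case $r=1$ this is $n^{-2/7+\varepsilon}$.

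A better exponent, $r/(2+r)$, is familiar from related problems. Polonik [19] obtained it for densities. For binary responses and a single level it follows from Massart and Nédélec [17], whose logarithmic factor was recently removed by Hanneke, Wang and Xu [11]. Baraud and Maillard [2] treat fixed designs with heavy-tailed errors under VC conditions, for the $\ell_1$-loss and with bounds that depend on moments of the errors.

This paper shows that the exponent $r/(2+r)$ can be surpassed in model (1.1) without knowing $G$. Suppose that all level sets lie in the class, as in the example following Theorem 3.4 of [22], and that $r\ge1$. Then one estimator beats $(\log n/n)^{r/(2+r)}$ whenever $G$ has infinite Fisher information, and it has the rate $(\log n/n)^{r/(\alpha+r)}+n^{-r/2}$ whenever $G$ has index $\alpha$ (Theorem 3.2). Neither symmetry nor a shape constraint is imposed on $G$, and $G$ need not have a density. Lower bounds show that both terms are needed, and that the improvement fails if only one level set is assumed to lie in the class.

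That irregular errors permit faster rates is classical for location models [14]. In nonparametric regression the closest works known to us are [1] and [15]. Baraud, Birgé and Sart [1] obtain such rates in an integrated Hellinger-type loss, working with candidate error densities. Jirak, Meister and Reiß [15] adapt to the sharpness of one-sided errors for Hölder functions. Adaptation to the noise in location and linear models is studied in [6,7,21], and Young, Shah and Samworth [23] use an estimated score to reduce the variance of local polynomials.

Several ingredients of our construction are borrowed. Estimating a score on part of the sample follows [3]. Accepting every candidate whose residuals pass a family of tests follows [7,8]. Truncation under two moments is in the spirit of [5]. What we add is a score learned jointly with a regression fit, and an induction over scales which turns it into a bound at every level.

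Section 2 measures how much information $G$ carries about small shifts. Section 3 gives the estimator and its rates, and Section 4 the lower bounds. All proofs are in the appendix. We first fix the assumptions. Write $\ell_n=(\log n)/n$ and $F_n=n^{-1}\sum_i\delta_{x_i}$.

**Assumption 1** *$\mathbb C$ is a VC-class containing $\emptyset$ and $\Omega$. Moreover $E\xi_1=0$, $|m|\le M$ and $E\xi_1^2\le M^2$ for a known $M$.*

After rescaling we take $M=1$, except in the lower bounds.

**Assumption 2** *There are $r,A_0>0$ such that, for all $\lambda\in\Lambda$ and $t>0$, we have $C(\lambda)\in\mathbb C$ and $F\{|m-\lambda|\le t\}\le A_0t^r$.*

This is the margin condition (3.3) of [22]. Some link between the design and $F$ is also indispensable. It is implicit in [22], whose proofs draw on results for points sampled from $F$. We use the following one.

**Assumption 3** *There is $\kappa$ such that, for all $n\ge2$, $C,C'\in\mathbb C$ and $a\le b$,*
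$$F(C\,\Delta\,C')\le2F_n(C\,\Delta\,C')+\kappa\ell_n,\qquad F_n\{a\le m\le b\}\le2F\{a\le m\le b\}+\kappa\ell_n .$$

It holds for equispaced points on an interval when $\mathbb C$ consists of intervals and $m$ is piecewise monotone. It also holds for almost every realization of an iid sequence from $F$, by the relative deviation inequalities for VC-classes [4, Theorem 5.1] and the Borel–Cantelli lemma. It is used only to pass between $F_n$ and $F$.

*Remark on measurability:* Our bounds hold on measurable events and for every choice left open in the estimator. Where necessary, probability statements about the estimator refer to outer probability.

## 2 Shift Information of the Error Distribution

Let $\xi$ have distribution $G$.

**Definition 2.1** *For $h,w,R>0$ let*
$$Q_R(h,w)=\sup_\phi\ \inf_{|t|,|t'|\le w}E\big[(\phi-\phi^2)(\xi+h+t)-(\phi+\phi^2)(\xi+t')\big],\tag{2.1}$$
*where $\phi$ ranges over the Borel functions with $|\phi|\le1$ that vanish outside $[-R,R]$. The* shift information *at scale $s\in(0,2]$ is*
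$$J_R(s)=\sup_{k\in\{4,8,16,\dots\}}k^{-2}\inf_{s/2\le h\le5s}Q_R(h,2s/k).\tag{2.2}$$
*We say that $G$ has* index $\alpha\in(0,2]$ *if, for some $R$ and $c>0$, $J_R(s)\ge cs^\alpha$ on $(0,2]$.*

Clearly $0\le Q_R\le1/2$, and $Q_R$ increases with $R$. For $w=0$ and $R=\infty$, (2.1) equals $\frac14\int(p-q)^2/(p+q)$, where $p$ and $q$ are densities of $\xi+h$ and $\xi$. This is Le Cam's equivalent of the squared Hellinger distance [16]. The infimum asks that the shift remain detectable under a perturbation of size $w$. The smoothed Fisher information of [10] serves a similar purpose.

The Fisher information is $\mathcal I(G)=\sup(E\psi'(\xi))^2/E\psi^2(\xi)$, taken over compactly supported $C^1$ functions with $E\psi^2(\xi)>0$. By [13, Theorem 4.2], it is finite exactly when $G$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and it then equals this integral. In particular $\mathcal I(G)>0$. When $G$ has a density $g$, put
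$$H(t)=\int\big(\sqrt{g(y-t)}-\sqrt{g(y)}\big)^2dy.\tag{2.3}$$

**Lemma 2.1**

(i) *Every $G$ has index 2. If $\mathcal I(G)=\infty$, then for every $b$ there are $R$ and $s_0>0$ such that $J_R(s)\ge bs^2$ for $s\le s_0$.*

(ii) *If, near some point $y_0$, $G$ has a density with distinct finite one-sided limits at $y_0$, then $G$ has index 1.*

(iii) *If $G(-\infty,y_0)=0$ and $G[y_0,y_0+t]\ge ct^\alpha$ for small $t>0$, then $G$ has index $\alpha$. If $G$ has an atom, it has every index.*

(iv) *Suppose that, for small $t$, $H(t)\le c_2|t|^\alpha$ and the integral (2.3) restricted to a fixed interval $[-R,R]$ is at least $c_1|t|^\alpha$, with $c_1>0$. Then $G$ has index $\alpha$.*

In (ii), $G$ is arbitrary away from $y_0$. In (iv), the irregularity may be spread over a whole interval.

## 3 Adaptive λ-Cluster

### 3.1 Construction

Let $n\ge20$ and $\theta_i=m(x_i)$. The trace of a set $C$ is $\{i:x_i\in C\}$. Let $\mathcal T$ be the family of traces of $\mathbb C$, and let $T(\lambda)$ be the trace of $C(\lambda)$. Put
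$$L=\log(n|\mathcal T|),\qquad\mathcal F=\{f\in[-1,1]^n:\{i:f_i>\lambda\}\in\mathcal T\text{ for all }\lambda\}.$$
By Sauer's lemma, $L\asymp\log n$. Moving $\lambda$ slightly shows that $\{i:f_i\ge\lambda\}\in\mathcal T$ for $f\in\mathcal F$, and that $\theta\in\mathcal F$ if all level sets of $m$ lie in $\mathbb C$.

Split $\{1,\dots,n\}$ into two fixed *halves*, each of size at least $n/3$. If $S$ is one half, $S'$ denotes the other. Let $\mathcal H$ be the set of pairs $(w,h)$ with $w\in\{1,\frac12,\frac14,\dots\}$, $w\ge1/n$ and $h\in w\mathbb Z\cap(0,4]$. Then $|\mathcal H|\le8n$.

Let $\Psi$ be the class of Borel functions with $|\psi|\le1/20$ that vanish outside $[-L,L]$. For a mesh $w$, always clear from the context, and an integer $j$, put
$$\psi_j(z)=E(\psi+j\psi^2)(z+wU-wU'),$$
where $U,U'$ are independent and uniform on $[0,1]$. For a nonempty index set $A$ and a vector $a$, write
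$$\hat P_{A,a}\varphi=|A|^{-1}\sum_{i\in A}\varphi(Y_i-a_i).$$
A number is subtracted from a vector coordinatewise.

*Step 1: scores.* For each half $S$ and each $(w,h)\in\mathcal H$, choose a pair $(\psi,\tilde f)\in\Psi\times\mathcal F$ that maximizes
$$\min_{|t|,|t'|\le w}\big\{\hat P_{S',\tilde f-h-t}\,\psi_{-6}-\hat P_{S',\tilde f-t'}\,\psi_6\big\}\tag{3.1}$$
to within $1/n$. Denote the chosen function by $\psi^{S,w,h}$. The criterion is continuous on $L_1\times R^n$, so the pair can be taken from a countable set, as a measurable function of the observations in $S'$.

*Step 2: homogeneous residuals.* A *$w$-interval* is a set $[lw,(l+1)w)$ with $l\in\mathbb Z$. A *$w$-block* of $f$ in $S$ is a nonempty set $S\cap(T\setminus T')\cap\{i:f_i\in I\}$, where $T,T'\in\mathcal T$ and $I$ is a $w$-interval. Call $f\in\mathcal F$ *admissible* if
$$\hat P_{A,f-t}\,\psi^{S,w,h}_{-2}-\hat P_{B,f-t}\,\psi^{S,w,h}_{2}\le6L\Big(\frac1{|A|}+\frac1{|B|}\Big)\tag{3.2}$$
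for both halves $S$, all $(w,h)\in\mathcal H$, all $|t|\le4$ and all $w$-blocks $A,B$ of $f$ in $S$.

*Step 3: centering.* Let $\hat f$ minimize $\max_S\big||S|^{-1}\sum_{i\in S}(Y_i-f_i)\big|$ over admissible $f$, to within $1/n$. If no $f$ is admissible, put $\hat f=0$.

*Step 4: excess mass.* For distinct $T,T'\in\mathcal T$ let $N=|T\,\Delta\,T'|$, and let $[z]_N$ be $z$ clipped to $[-\sqrt{N/L},\sqrt{N/L}]$. The clipped difference of excess masses is
$$\mathcal K_\lambda(T',T)=\sum_i(\mathbf 1_{T'}(i)-\mathbf 1_T(i))\,[Y_i-\lambda]_N.$$
Call $T$ *$\lambda$-plausible* if $\mathcal K_\lambda(T',T)\le12\sqrt{NL}$ for every $T'\ne T$ in $\mathcal T$.

**Definition 3.1** *For $|\lambda|\le1$, the* adaptive $\lambda$-cluster *$\hat\Gamma_n(\lambda)$ is a member of $\mathbb C$ whose trace $T$ minimizes $|T\,\Delta\,\{i:\hat f_i>\lambda\}|$ among the $\lambda$-plausible traces. It is $\emptyset$ if there are none. For $\lambda>1$ it is $\emptyset$, and for $\lambda<-1$ it is $\Omega$.*

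The estimator uses only the data, $\mathbb C$ and $M$.

### 3.2 Rates of convergence

Step 4 by itself secures the exponent $r/(2+r)$, through a standard argument.

**Lemma 3.1** *Under Assumption 1, the following holds with probability at least $1-1/n$, simultaneously for all $|\lambda|\le1$ with $C(\lambda)\in\mathbb C$. The trace $T(\lambda)$ is $\lambda$-plausible. If $T\in\mathcal T$, $N=|T\,\Delta\,T(\lambda)|\ge1$ and $\mathcal K_\lambda(T(\lambda),T)\le12\sqrt{NL}$, then*
$$N/n\le2F_n\{|m-\lambda|\le48\sqrt{L/N}\}.\tag{3.3}$$

The faster rates come from Steps 1–3. A *$w$-cell* of $f$ in $S$ is a nonempty set $A=\{i\in S:\theta_i\in I,\ f_i\in I'\}$, where $I,I'$ are $w$-intervals. Its *offset* is $o_A=\min I-\min I'$. Thus $|o_A|\le2$, and $|\theta_i-f_i-o_A|<w$ on $A$. The next lemma says that an admissible vector cannot have two large cells whose offsets differ by a detectable shift.

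**Lemma 3.2** *Let $\theta\in\mathcal F$ and $K_0=17000$. With probability at least $1-2/n$, the vector $\theta$ is admissible and*
$$Q_L(h,2w)\le K_0L\Big(\frac1{nw}+\frac1{|A|}+\frac1{|B|}\Big)\tag{3.4}$$
*for every admissible $f$, every $(w,h)\in\mathcal H$, and all $w$-cells $A,B$ of $f$ in the same half with $o_A-o_B=h$.*

Call the numbers $2,1,\frac12,\dots$ *scales*. For a scale $\eta$ put
$$\Sigma(\eta)=\sum_{\text{scales }s\ge\eta}\frac1{J_L(s)},\qquad\text{and let}\qquad\zeta=\max_S\Big||S|^{-1}\sum_{i\in S}\xi_i\Big|.$$
The following bound holds for every design and every $G$, with no moment or margin condition.

**Theorem 3.1** *Let $\theta\in\mathcal F$ and $K=400K_0$. Let $\eta$ be a scale with $KL\Sigma(\eta)\le n\eta$. Then, with probability at least $1-2/n$, for all $\lambda\in R$,*
$$\frac1n\big|\{i:\hat f_i>\lambda\}\,\Delta\,T(\lambda)\big|\le F_n\{|m-\lambda|\le4(\eta+\zeta)\}+\frac{KL\Sigma(\eta)}n.$$

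We can now state the main theorem. Put $D_n=\sup_{\lambda\in\Lambda}d_F(C(\lambda),\hat\Gamma_n(\lambda))$.

**Theorem 3.2** *Suppose Assumptions 1–3 hold.*

(a) *We have $D_n=O_P\big(\ell_n^{\,r/(2+r)}\big)$.*

*Suppose in addition that $C(\lambda)\in\mathbb C$ for all $\lambda\in R$.*

(b) *If $G$ has index $\alpha$, then*
$$D_n=O_P\big(\ell_n^{\,r/(\alpha+\max(r,1))}+n^{-r/2}\big).$$

(c) *If $r\ge1$ and $\mathcal I(G)=\infty$, then $D_n=o_P\big(\ell_n^{\,r/(2+r)}\big)$.*

*For given $G$, $r$, $A_0$, $\kappa$ and VC-dimension, these statements are uniform in $m$, $\Lambda$ and the design.*

*Example:* As in [22], let $m$ be smooth and unimodal, with level sets that are intervals, boxes, balls or ellipsoids. Let Assumptions 1–3 hold with $r=1$. The rate in [22] is $n^{-2/7+\varepsilon}$. The same estimator $\hat\Gamma_n$ has all of the following rates.

| Centered errors | Rate of $D_n$ |
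|---|---|
| any law with finite variance | $(\log n/n)^{1/3}$ |
| gamma or Weibull with shape $\alpha\in(1,2)$ | $(\log n/n)^{1/(1+\alpha)}$ |
| any density with a jump, such as uniform, exponential, or a normal–uniform mixture | $(\log n/n)^{1/2}$ |
| gamma with shape $\alpha<1$, or any law with an atom | $n^{-1/2}$ |

*Remarks:* a) For $\Lambda\subset[-1,1]$, part (a) also holds for the plain maximizer $T\in\mathcal T$ of $\sum_{i\in T}(Y_i-\lambda)$, provided $E|\xi|^p<\infty$ for some $p>2+r$. Indeed, if $\sqrt{N/L}\ge2+\max_i|\xi_i|$, nothing is clipped and (3.3) applies. Otherwise $N/n=O_P(\ell_nn^{2/p})$, which is negligible.

b) We make no claim of computational efficiency, and the constants are not optimized.

## 4 Lower Bounds

Throughout this section $\Omega=(0,1]$, $F$ is uniform, $x_i=i/n$, and $\mathbb C$ is the class of intervals. All regression functions satisfy $|m|\le3$, as well as Assumptions 2 and 3 with constants free of $n$. An estimator $\hat C(\cdot)$ may take arbitrary measurable sets as values. Its loss is $D(\hat C)=\sup_{\lambda\in\Lambda}d_F(C(\lambda),\hat C(\lambda))$.

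In Theorem 4.1 and Proposition 4.1 the functions are increasing, so all their level sets lie in $\mathbb C$. There $\Lambda=R$ if $r\le1$. If $r>1$, then $\Lambda$ is a finite set, which may depend on $n$.

### 4.1 Known error distribution

**Theorem 4.1** *Let $G$ be known, with $H(t)\le c_2|t|^\alpha$ for small $t$. For every $r>0$ there are $c>0$ and finite families $\mathcal M_n$ of increasing functions such that*
$$\inf_{\hat C}\max_{m\in\mathcal M_n}P\big(D(\hat C)\ge c\,\ell_n^{\,r/(\alpha+r)}\big)\to1.$$

Consider the laws of Lemma 2.1(iv) with $r\ge1$ and $\alpha+r\ge2$. For these, $\hat\Gamma_n$ attains the minimax rate for known $G$, including the logarithm.

If $\mathcal I(G)<\infty$, then $H(t)\le t^2\int((\sqrt g)')^2=t^2\mathcal I(G)/4$, so the theorem applies with $\alpha=2$. Together with Theorem 3.2(c), this gives a dichotomy. When $r\ge1$ and all level sets lie in $\mathbb C$, the rate $\ell_n^{\,r/(2+r)}$ can be improved if and only if $\mathcal I(G)=\infty$.

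### 4.2 Unknown error distribution

The term $n^{-r/2}$ is needed even if only the scale of the errors is unknown.

**Proposition 4.1** *Let $\xi_i=\sigma(\gamma_i-\alpha)$, where the $\gamma_i$ are standard gamma variables with shape $\alpha$ and $\sigma\in[1,2]$ is unknown. For every $r>0$ there is $c>0$ such that, for large $n$, every estimator has $P(D(\hat C)\ge cn^{-r/2})\ge1/4$ for some $\sigma$ and some increasing $m$.*

The additional hypothesis in Theorem 3.2(b) cannot be dropped. Without it, the exponent in (a) is optimal even among errors of index 1.

**Proposition 4.2** *Let $\Lambda=\{0\}$ and $r>0$. There is $c>0$ such that, for large $n$, every estimator has $P(D(\hat C)\ge cn^{-r/(2+r)})\ge1/4$ for some $m$ and some centered $G$ of variance at most 2. Moreover $G$ can be taken with a left endpoint $y_0\in[-2,-1]$ and $G[y_0,y_0+t]\ge t/4$ for $0<t\le1$.*

For $r<1$, our upper and lower bounds match when $\alpha<1$ or $\mathcal I(G)<\infty$. For $r<1\le\alpha<2$ they do not, and we leave the exact rate in that range open.

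## 5 Appendix

**Proof of Lemma 2.1:** Except in (iv), take $k=16$ in (2.2). Then $|t|,|t'|\le s/8$, $h+t\ge3s/8$ and $h+t-t'\ge s/4$.

We first show that only small scales matter. Fix $s_0>0$. The map $u\mapsto E\arctan(\xi+u)$ has derivative at least some $c>0$ on $[-1,11]$. Hence $\psi=\mathbf 1_{[-R,R]}\arctan$, with $R$ large, satisfies $E\psi(\xi+h+t)-E\psi(\xi+t')\ge cs_0/8$ for all $s\in[s_0,2]$. Taking $\phi=\gamma\psi$ with $\gamma>0$ small gives $\inf_{[s_0,2]}J_R>0$. It therefore suffices to let $s\to0$.

(i) Let $\psi$ be $C^1$ and compactly supported, with $a_1=E\psi'(\xi)>0$ and $a_2=E\psi^2(\xi)>0$. For $\phi=\gamma s\psi$ with $\gamma>0$, uniform continuity shows that the expectation in (2.1) is at least $s^2(\gamma a_1/4-2\gamma^2a_2+o(1))$, uniformly in $h,t,t'$. With $\gamma=a_1/(16a_2)$ this is $s^2(a_1^2/(128a_2)+o(1))$. Both claims now follow from the definition of $\mathcal I(G)$.

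(ii) Let $a_-$ and $a_+$ be the left and right limits. Take $\phi=\gamma\mathbf 1_{[y_0+s/8,\,y_0+3s/8]}$ with $\gamma=(a_--a_+)/(2a_-+2a_+)$. The expectation equals
$$\frac s4\big[(\gamma-\gamma^2)a_--(\gamma+\gamma^2)a_++o(1)\big]=\frac s{16}\Big[\frac{(a_--a_+)^2}{a_-+a_+}+o(1)\Big].$$

(iii) For $\phi=-\frac12\mathbf 1_{[y_0-s/8,\,y_0+s/4]}$ the expectation is at least
$$\tfrac14G[y_0,y_0+s/8]-\tfrac34G[y_0-6s,y_0).$$
This proves the first claim. If $y_0$ is an atom, the bound tends to $G\{y_0\}/4>0$, which proves the second.

(iv) Let $p=g(\cdot-h)$ and $\chi=\int_{-R}^R(p-g)^2/(p+g)$, so that $\chi\ge c_1(s/2)^\alpha$. Take $\phi=\mathbf 1_{[-R,R]}(p-g)/(6p+6g)$, with $0/0=0$. Writing $p(\cdot-t)-p=2\sqrt p\,\delta+\delta^2$, where $\delta=\sqrt{p(\cdot-t)}-\sqrt p$, gives
$$\Big|\int\varphi\,(p(\cdot-t)-p)\Big|\le\int\varphi^2p+2H(t)\qquad\text{for }|\varphi|\le1.$$
The same holds with $g$ in place of $p$. Since $(\phi\pm\phi^2)^2\le2\phi^2$,
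$$Q_R(h,2s/k)\ge\int\phi(p-g)-3\int\phi^2(p+g)-4c_2(2s/k)^\alpha=\chi/12-4c_2(2s/k)^\alpha.$$
A large fixed $k$ gives the claim. ◇

**Proof of Lemma 3.1:** Fix $T\ne T'$ and $|\lambda|\le1$, and put $\rho=\sqrt{N/L}$. The summands $X_i$ of $\mathcal K_\lambda(T',T)/\rho$ satisfy $|X_i|\le1$. Since $E(Y_i-\lambda)^2\le5$, we have $\sum EX_i^2\le5N/\rho^2=5L$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ then gives
$$P\Big(\sum(X_i-EX_i)>9L\Big)\le e^{-4L}.$$
Because $|[z]_N-z|\le z^2/(4\rho)$, clipping changes $E\mathcal K_\lambda(T',T)$ by at most $\frac54\sqrt{NL}$.

Take a union bound over ordered pairs $(T,T')$ and over $\lambda\in n^{-1}\mathbb Z\cap[-1,1]$. The failure probability is at most $(2n+1)|\mathcal T|^2e^{-4L}\le1/n$. The map $\lambda\mapsto[Y_i-\lambda]_N+\lambda$ is 1-Lipschitz, so passing to all $|\lambda|\le1$ costs at most $N/n\le\sqrt{NL}$. Hence
$$\Big|\mathcal K_\lambda(T',T)-\sum_i(\mathbf 1_{T'}(i)-\mathbf 1_T(i))(\theta_i-\lambda)\Big|\le12\sqrt{NL}.$$

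For $T=T(\lambda)$ the sum is nonpositive, so $T(\lambda)$ is plausible. For $T'=T(\lambda)$ the sum equals $\sum_{i\in T\Delta T(\lambda)}|\theta_i-\lambda|$, and under the stated condition it is at most $24\sqrt{NL}$. At least half of its $N$ terms are then at most $48\sqrt{L/N}$, which is (3.3). ◇

The proof of Lemma 3.2 needs two deviation bounds. Put
$$P_{A,a}\varphi=|A|^{-1}\sum_{i\in A}\int\varphi(y+\theta_i-a_i)\,dG(y),$$
$$\mathrm{Dev}_w(A,a,\psi)=|A|\max_{-8\le j\le6}\max\big\{\hat P_{A,a}\psi_j-P_{A,a}\psi_{j+2},\ P_{A,a}\psi_j-\hat P_{A,a}\psi_{j+2}\big\}.$$

**Lemma 5.1** *Each of the following statements holds with probability at least $1-1/n$, simultaneously for both halves $S$, all $(w,h)\in\mathcal H$ and all $f\in\mathcal F$.*

(1) *$\mathrm{Dev}_w(S,f-t,\psi)\le70L/w$ for all $\psi\in\Psi$ and $|t|\le5$.*

(2) *$\mathrm{Dev}_w(A,f-t,\psi^{S,w,h})\le6L$ for all $w$-blocks $A$ of $f$ in $S$ and all $|t|\le4$.*

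**Proof of Lemma 5.1:** For $u\in[0,w)$ let $\lfloor y\rfloor_u$ be the largest point of $u+w\mathbb Z$ not exceeding $y$. For a fixed vector $b$ and a bounded function $\varphi$, put $Z_i=\lfloor Y_i\rfloor_u-b_i$ and
$$X_u(A,b,\varphi)=\sum_{i\in A}\big[\varphi(Z_i)-E\varphi(Z_i)-\tfrac12\varphi^2(Z_i)-\tfrac12E\varphi^2(Z_i)\big].$$
For real $x$ we have $e^{x-x^2/2}\le(1-x+x^2/2)^{-1}\le1+x+x^2/2$. By independence,
$$E\exp X_u(A,b,\varphi)\le1.\tag{5.1}$$

Let $\Phi(\psi)$ consist of the 30 functions $\pm(\psi+j\psi^2)$ with $|j|\le7$. Each $\varphi\in\Phi(\psi)$ satisfies $\varphi^2/2\le\psi^2$. If $u$ is uniform on $[0,w)$, so is $y-\lfloor y\rfloor_u$. Hence $\psi_j(y-a_i)$ is the average of $(\psi+j\psi^2)(\lfloor y\rfloor_u-\lfloor a_i\rfloor_v)$ over $(u,v)\in[0,w)^2$. Using $\varphi=\pm(\psi+(j+1)\psi^2)$ for the $j$th term, we obtain
$$\mathrm{Dev}_w(A,a,\psi)\le\frac1{w^2}\int_0^w\!\!\int_0^w\max_{\varphi\in\Phi(\psi)}X_u(A,\lfloor a\rfloor_v,\varphi)\,du\,dv.\tag{5.2}$$

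(1) Fix $u,v$ and $b\in(v+w\mathbb Z)^n$. The $Z_i$ lie in the lattice $u-v+w\mathbb Z$, which has at most $3L/w$ points $z$ in $[-L,L]$. For these points put $N_z=|\{i\in S:Z_i=z\}|$ and $\nu_z=EN_z$, and discard those with $\nu_z=0$. For $\varphi$ vanishing outside $[-L,L]$, almost surely,
$$X_u(S,b,\varphi)=\sum_z\Big[\varphi(z)(N_z-\nu_z)-\frac{\varphi^2(z)}2(N_z+\nu_z)\Big]\le W:=\sum_z\frac{(N_z-\nu_z)^2}{2(N_z+\nu_z)}.$$

We bound $W$ by the method of mixtures [9]. Integrate (5.1) over independent values $\varphi(z)\sim N(0,1/\nu_z)$. With $\Pi=\prod_z(2+N_z/\nu_z)$, this gives
$$1\ge E\Big[\Pi^{-1/2}\exp\sum_z\frac{(N_z-\nu_z)^2}{2(N_z+2\nu_z)}\Big]\ge E\big[\Pi^{-1/2}e^{W/2}\big].$$
Each $Z_i$ contributes to at most one count, so $E\prod_{z\in\mathcal Z}N_z\le\prod_{z\in\mathcal Z}\nu_z$ for every set $\mathcal Z$ of lattice points. Expanding the product gives $E\Pi\le3^{3L/w}$. By the Cauchy–Schwarz inequality,
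$$Ee^{W/4}\le(E\Pi^{1/2})^{1/2}\le(E\Pi)^{1/4}\le e^{L/w}.$$

The coordinates of $b=\lfloor f-t\rfloor_v$ lie in a fixed set of at most $13/w$ grid points $z$. The vector is determined by the sets $\{i:b_i\ge z\}=\{i:f_i\ge z+t\}\in\mathcal T$. So, for given $v$, there are at most $e^{13L/w}$ such vectors, and $E\exp(\max_bW/4)\le e^{14L/w}$.

By Jensen's inequality the same bound holds when $\max_bW$ is replaced by its average over $(u,v)$. This average therefore exceeds $70L/w$ with probability at most $e^{-3L}\le n^{-3}$. Now use (5.2) and sum over the at most $2n$ pairs $(S,w)$.

(2) Fix $S,w,h$ and condition on the observations in $S'$. This fixes $\psi=\psi^{S,w,h}$. A block $A$ is determined by four members of $\mathcal T$. On $A$, the vector $\lfloor f-t\rfloor_v$ takes at most two consecutive grid values. Its restriction to $A$ is determined by the lower value, for which there are at most $11n$ choices, and by one more member of $\mathcal T$.

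For given $(u,v)$, at most $330n|\mathcal T|^5$ variables $X_u$ thus occur in (5.2). By (5.1) and the inequalities of Jensen and Markov, the bound fails with probability at most $330n|\mathcal T|^5e^{-6L}$. Summing over the at most $16n$ triples $(S,w,h)$ gives at most $5280/n^4\le1/n$. ◇

**Proof of Lemma 3.2:** We work on the event that both parts of Lemma 5.1 hold. The quantity $P_{A,\theta-t}\psi_0=\int\psi_0(y+t)\,dG(y)$ does not depend on $A$. Applying part (2) to $A$ and to $B$ therefore gives (3.2) for $f=\theta$. So $\theta$ is admissible.

Fix $S,w,h$, and put $q=Q_L(h,2w)$ and $\epsilon=210L/(nw)$. For $\phi$ as in (2.1) with $R=L$, the function $\psi=\phi/20$ lies in $\Psi$ and satisfies
$$\psi-8\psi^2\ge(\phi-\phi^2)/20,\qquad\psi+8\psi^2\le(\phi+\phi^2)/20.$$
The smoothing adds a shift of at most $w$. Hence
$$\sup_{\psi\in\Psi}\ \min_{|t|,|t'|\le w}\{P_{S',\theta-h-t}\psi_{-8}-P_{S',\theta-t'}\psi_8\}\ge q/20.$$
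By part (1) and $|S'|\ge n/3$, the supremum of (3.1) is at least $q/20-2\epsilon$. From now on let $(\psi,\tilde f)$ be the pair chosen in Step 1. A second use of part (1) gives, for all $|t|,|t'|\le w$,
$$P_{S',\tilde f-h-t}\psi_{-4}-P_{S',\tilde f-t'}\psi_4\ge\frac q{20}-4\epsilon-\frac1n\ge\frac q{20}-\frac{841L}{nw}.\tag{5.3}$$

Let $f$ be admissible, and let $A,B$ be $w$-cells in $S$ with $o_A-o_B=h$. Cells are blocks, because $\theta\in\mathcal F$. By (3.2) and part (2),
$$P_{A,f-t}\psi_{-4}-P_{B,f-t}\psi_4\le12L\Big(\frac1{|A|}+\frac1{|B|}\Big),\qquad|t|\le4.\tag{5.4}$$
Average (5.4) over the shifts $t=\theta_l-\tilde f_l-o_B$, $l\in S'$, all of which lie in $[-4,4]$. Write $e=\theta-f$. After exchanging the order of summation, the left side becomes
$$\frac1{|A|}\sum_{i\in A}P_{S',\tilde f-(e_i-o_B)}\psi_{-4}-\frac1{|B|}\sum_{i\in B}P_{S',\tilde f-(e_i-o_B)}\psi_4.$$
Here $e_i-o_B$ is within $w$ of $h$ on $A$, and within $w$ of $0$ on $B$. So this expression is at least the right side of (5.3), and (3.4) follows. Notice that $\tilde f$ was not required to be close to $\theta$. ◇

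**Proof of Theorem 3.1:** We work on the event of Lemma 3.2, so $\hat f$ is admissible. Fix a half $S$. Let $e=\theta-\hat f$, and let $\mu$ be a median of $(e_i)_{i\in S}$. All indices and cells below lie in $S$. For scales $s\ge\eta$ put
$$\beta(s)=K_0L/J_L(s),\qquad\beta=\sum_{s\ge\eta}\beta(s)\le n\eta/400.$$
Since $J_L(s)>0$ and $Q_L\le1/2$, the supremum in (2.2) is attained at some $k=k(s)$, and $k^2\le\beta(s)\le ns$. Thus the mesh $w=s/k$ is at least $1/n$, and $\eta\ge16/n$. At scale $s$ we use the $w$-cells of $\hat f$.

Consider the cells that contain an index with $|e_i-\mu|\le2s$. Their offsets take at most $4k+2\le5k$ values, and at most $3/w$ intervals $I$ meet $[-1,1]$. So there are at most $15k^2/s$ such cells.

*Induction over scales.* Let $V_s=\{i:s<|e_i-\mu|\le2s\}$. We claim that
$$\text{every cell at scale }s\text{ that meets }V_s\text{ has at most }2\beta(s)/k^2\text{ elements.}\tag{5.5}$$
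By the count above, (5.5) implies
$$|V_s|\le30\beta(s)/s.\tag{5.6}$$

Suppose the claim holds at all scales larger than $s$, which is vacuous for $s=2$. Since $|e_i-\mu|\le4$, at most $30\beta/\eta\le|S|/4$ indices satisfy $|e_i-\mu|>2s$. As $\mu$ is a median, at least $|S|/4\ge n/12$ indices satisfy $\mu-2s\le e_i\le\mu$. Some cell $B$ containing such an index therefore has $|B|\ge ns/(180k^2)$.

Let $A$ be a cell containing an index with $s<e_i-\mu\le2s$. Then $h=o_A-o_B$ lies in $(s-2w,4s+2w)\subset[s/2,5s]$, and $(w,h)\in\mathcal H$. By (2.2) and (3.4),
$$k^2J_L(s)\le K_0L\Big(\frac{181k^2}{ns}+\frac1{|A|}\Big),\qquad\text{that is,}\qquad1\le\frac{181\beta(s)}{ns}+\frac{\beta(s)}{k^2|A|}.$$
The first term on the right is at most $1/2$, so $|A|\le2\beta(s)/k^2$. For a cell containing an index with $s<\mu-e_i\le2s$, choose $B$ from the indices with $\mu\le e_i\le\mu+2s$, and exchange the roles of the two cells. This proves (5.5).

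*Centering.* Since $\theta$ is admissible, Step 3 gives $\big||S|^{-1}\sum_{i\in S}e_i\big|\le2\zeta+1/n$. By (5.6),
$$|S|^{-1}\sum_{i\in S}|e_i-\mu|\le\eta+\frac3n\sum_{s\ge\eta}2s|V_s|\le\eta+\frac{180\beta}n\le\frac32\eta.$$
Hence $|\mu|\le2(\eta+\zeta)$.

*Counting errors at one level.* Let $i\in S$ belong to $\{i:\hat f_i>\lambda\}\,\Delta\,T(\lambda)$, and suppose $|\theta_i-\lambda|>4(\eta+\zeta)$. The level $\lambda$ lies between $\theta_i$ and $\hat f_i$, so $|e_i|\ge|\theta_i-\lambda|$. It follows that
$$|e_i-\mu|\ge|\theta_i-\lambda|/2>\eta.$$
Thus $i\in V_s$ for some scale $s\ge\eta$, and $|\theta_i-\lambda|\le4s$.

At most $9k$ intervals $I$ meet $[\lambda-4s,\lambda+4s]$. At scale $s$ these indices therefore occupy at most $45k^2$ cells, and by (5.5) they number at most $90\beta(s)$. Summing over the scales and both halves gives at most $180\beta\le KL\Sigma(\eta)$ such indices. This holds for every $\lambda$. ◇

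**Proof of Theorem 3.2:** For $|\lambda|>1$ the estimator is exact, so let $|\lambda|\le1$. Below, $c$ denotes constants depending only on $r$, $A_0$ and $\kappa$.

(a) Let $T$ be the trace of $\hat\Gamma_n(\lambda)$, and let $N=|T\,\Delta\,T(\lambda)|$. On the event of Lemma 3.1, Assumptions 2 and 3 give $N/n\le c\{(L/N)^{r/2}+\ell_n\}$ whenever $N\ge1$. Hence $N/n\le c\{(L/n)^{r/(2+r)}+\ell_n\}$ for all $\lambda\in\Lambda$. Assumption 3 converts this into the bound for $d_F$.

For (b) and (c) we have $\theta\in\mathcal F$. Since $T(\lambda)$ is plausible, Definition 3.1 and the triangle inequality give $N\le2|\{i:\hat f_i>\lambda\}\,\Delta\,T(\lambda)|$. Thus, if $KL\Sigma(\eta)\le n\eta$, Theorem 3.1 and Assumptions 2 and 3 yield
$$D_n\le c\{\eta^r+\zeta^r+\ell_n+KL\Sigma(\eta)/n\}\tag{5.7}$$
with probability at least $1-3/n$. By Chebyshev's inequality, $\zeta=O_P(n^{-1/2})$.

(b) As $L\to\infty$, there is $c_G$ such that $\Sigma(\eta)\le c_G\eta^{-\alpha}$ for all scales and all large $n$. Put $\bar r=\max(r,1)$, and let $\eta$ be the smallest scale with $\eta^{\alpha+\bar r}\ge c_GKL/n$. For large $n$,
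$$KL\Sigma(\eta)/n\le\eta^{\bar r}\le\min(\eta,\eta^r).$$
So (5.7) applies and gives the assertion.

(c) Fix $\epsilon>0$. By Lemma 2.1(i) there is $c_\epsilon$ such that $\Sigma(\eta)\le\epsilon\eta^{-2}+c_\epsilon$ for all scales and all large $n$. Let $\eta$ be the smallest scale with $\eta^{2+r}\ge2\epsilon KL/n$. For large $n$ we have $KL\Sigma(\eta)/n\le\eta^r\le\eta$. By (5.7),
$$D_n\le c(\epsilon L/n)^{r/(2+r)}+o_P\big(\ell_n^{\,r/(2+r)}\big).$$
Since $\epsilon$ is arbitrary, (c) follows. ◇

**Proof of Theorem 4.1:** For a small $c_0>0$ put
$$N=\lfloor c_0n\,\ell_n^{\,r/(\alpha+r)}\rfloor,\qquad\delta=N/n,\qquad\eta=\delta^{1/r},\qquad q=\lfloor\delta^{-1/(1+r)}\rfloor.$$
Then $q\delta\le q^{-r}$ and $q\eta\to0$. For $1\le j\le q$ let $\lambda_j=j/q$ and $B_j=((j-1)\delta,j\delta]$. For $\omega\in\{0,1\}^q$ define
$$m_\omega(x)=\lambda_j+(3\omega_j-2)\eta+\eta\Big(\frac x\delta-j+1\Big)\ \text{ on }B_j,\qquad m_\omega(x)=2+x\ \text{ on }(q\delta,1].$$
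These functions are increasing for large $n$, so Assumption 3 holds. If $r>1$, take $\Lambda=\{\lambda_1,\dots,\lambda_q\}$.

We check the margin condition. If $t>1/(4q)$, all the $B_j$ together have mass $q\delta\le(4t)^r$. If $t\le1/(4q)$, the set $\{|m_\omega-\lambda|\le t\}$ meets at most one $B_j$. For $r\le1$ the intersection has mass at most $\delta\min(1,2t/\eta)\le(2t)^r$. For $r>1$ and $\lambda\in\Lambda$ it has mass at most $\delta\mathbf 1_{\{t\ge\eta\}}\le t^r$. In either case the piece $(q\delta,1]$ contributes at most $(2t)^r$. So Assumption 2 holds with $A_0=4^r+2^r$.

The set $C(\lambda_j)$ contains $B_j$ if $\omega_j=1$, and is disjoint from $B_j$ otherwise. An estimator with $D(\hat C)<\delta/2$ therefore recovers $\omega$.

Give $\omega$ the uniform prior, and write $p_{j0},p_{j1}$ for the two possible densities of the $N$ observations in $B_j$. Their Hellinger affinity is
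$$\rho=(1-H(3\eta)/2)^N\ge\exp\big(-c_23^\alpha c_0^{1+\alpha/r}\log n\big).$$
The blocks are independent, and $\int\min(p_{j0},p_{j1})\ge\rho^2/2$. Hence $\omega$ is recovered with probability at most
$$\prod_j\tfrac12\int\max(p_{j0},p_{j1})\le(1-\rho^2/4)^q.$$
For large $n$, $q$ exceeds a positive power of $n$ whose exponent does not depend on $c_0$. A small $c_0$ thus gives $q\rho^2\to\infty$, and the bound tends to 0. ◇

The last two proofs use the two-point method. Suppose two laws of the data have Kullback–Leibler divergence at most $1/2$, and their level sets are at distance $\delta$. By Pinsker's inequality, every estimator then has loss at least $\delta/2$ with probability at least $1/4$ under one of them.

**Proof of Proposition 4.1:** Let $u=(\alpha n)^{-1/2}$, $\eta=\alpha u/3$ and $\delta=\eta^r$. Let $m_0$ be the function of the preceding proof with these $\eta$ and $\delta$, with $q=1$ and with $\omega_1=0$. Put $m_1=m_0+3\eta$. The same verification gives Assumptions 2 and 3 for both functions. Their level sets at $\lambda=1$ are at distance $\delta\asymp n^{-r/2}$.

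Under $(m,\sigma)=(m_0,1)$, the variable $Y_i-m_0(x_i)+\alpha$ equals $\gamma_i$. Under $(m_1,1+u)$ it equals $(1+u)\gamma_i$. The divergence of the second law from the first is $n\alpha(u-\log(1+u))\le1/2$. ◇

**Proof of Proposition 4.2:** Let $N=\lfloor n^{2/(2+r)}/4\rfloor$, $\delta=N/n$ and $\tau=\delta^{1/r}$. Let the $\gamma_i$ be standard exponential and the $b_i$ Bernoulli$(\tau)$, all independent. Consider two models.

- In the first, $\xi_i=\gamma_i-1$. We set $m=-\tau/2$ on $(0,\delta]$, and $m=1+b_i$ on $((i-1)/n,i/n]$ for $i>N$. Here the $b_i$ define a prior on $m$.
- In the second, $\xi_i=\gamma_i-1+b_i-\tau$. We set $m=\tau/2$ on $(0,\delta]$, and $m=1+\tau$ elsewhere.

Both error laws have the stated properties for large $n$. The level sets at 0 are $(\delta,1]$ and $(0,1]$, and Assumption 2 holds with $A_0=2^r$. Assumption 3 holds because $m$ is constant on each interval $((i-1)/n,i/n]$.

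After averaging over the prior, the observations are independent in both models. For $i>N$ they have the law of $\gamma_i+b_i$ in both. For $i\le N$ they are, up to a common shift, $\gamma_i$ in the first model and $\gamma_i+b_i$ in the second. The likelihood ratio is $1-\tau+\tau e\mathbf 1_{\{y>1\}}$, so the $\chi^2$-divergence per observation is $(e-1)\tau^2$. The total Kullback–Leibler divergence is therefore at most $2N\tau^2\le1/2$, while $\delta\asymp n^{-r/(2+r)}$. ◇

## References

[1] Baraud, Y., Birgé, L. and Sart, M. A new method for estimation and model selection: ρ-estimation. Invent. Math. **207,** (2017) 425-517.

[2] Baraud, Y. and Maillard, G. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852, 2025.

[3] Bickel, P. J. On adaptive estimation. Ann. Stat. **10,** (1982) 647-671.

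[4] Boucheron, S., Bousquet, O. and Lugosi, G. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. **9,** (2005) 323-375.

[5] Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Stat. **48,** (2012) 1148-1185.

[6] Compton, S. and Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[7] Compton, S. and Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[8] Davies, P. L. and Kovac, A. Local extremes, runs, strings and multiresolution. Ann. Stat. **29,** (2001) 1-65.

[9] de la Peña, V. H., Klass, M. J. and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Prob. **32,** (2004) 1902-1933.

[10] Gupta, S., Lee, J. C. H. and Price, E. Finite-sample symmetric mean estimation with Fisher information rate. Proc. Conference on Learning Theory, 2023.

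[11] Hanneke, S., Wang, H. and Xu, M. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[12] Hartigan, J. A. Estimation of a convex density contour in two dimensions. J. Amer. Stat. Assoc. **82,** (1987) 267-270.

[13] Huber, P. J. Robust statistics. Wiley, New York, 1981.

[14] Ibragimov, I. A. and Has'minskii, R. Z. Statistical estimation: asymptotic theory. Springer, New York, 1981.

[15] Jirak, M., Meister, A. and Reiß, M. Adaptive function estimation in nonparametric regression with one-sided errors. Ann. Stat. **42,** (2014) 1970-2002.

[16] Le Cam, L. Asymptotic methods in statistical decision theory. Springer, New York, 1986.

[17] Massart, P. and Nédélec, É. Risk bounds for statistical learning. Ann. Stat. **34,** (2006) 2326-2366.

[18] Müller, D. W. and Sawitzki, G. Excess mass estimates and tests for multimodality. J. Amer. Stat. Assoc. **86,** (1991) 738-746.

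[19] Polonik, W. Measuring mass concentrations and estimating density contour clusters — an excess mass approach. Ann. Stat. **23,** (1995) 855-881.

[20] Polonik, W. and Wang, Z. Estimation of regression contour clusters — an application of the excess mass approach to regression. J. Multivariate Anal. **94,** (2005) 227-249.

[21] Wang, Q. and Gao, C. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

[22] Wang, Z. Regression level set estimation — the excess mass approach in the fixed design case. CAMS Report 0607-03, New Jersey Institute of Technology, 2006.

[23] Young, E. H., Shah, R. D. and Samworth, R. J. Outrigger local polynomial regression. arXiv:2603.11282, 2026.
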